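\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Giant}{C_{\textnormal{giant}}}
\newcommand{\Core}{\operatorname{Core}_2(C_{\textnormal{giant}})}

\title[Cospectral mates at small edit distance]{Can changing few edges give a cospectral mate of a sparse random graph?}
\author{Claude}
\date{Autonomous unpublished manuscript}
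\subjclass[2020]{05C50, 05C80, 15B52, 60B20}
\keywords{cospectral graph, giant component, $2$-core, edit distance, switching method, eigenvector localization}

\begin{document}

\begin{abstract}
Van de Berg and Van Werde conjectured that the $2$-core of the giant component of $G(n,\lambda/n)$ is typically determined by its adjacency spectrum. They asked whether one can at least exclude cospectral mates that differ from it in a bounded number of edges. We do so for every fixed $\lambda>1$, and allow polynomially many edges: there is $c=c(\lambda)>0$ such that, with high probability, no way of adding and deleting at most $n^c$ edges turns the $2$-core into a non-isomorphic graph with the same spectrum.

The giant itself does have mates at bounded edit distance. Again for fixed $\lambda>1$ and with high probability, we show that each of its mates at distance $r\leq n^c$ comes from a switching on $O(r\ln n)$ vertices. The proofs use eigenvalues localized at vertices of large degree as tests that a cospectral modification must pass. The conjecture itself remains open.
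\end{abstract}
\maketitle

\section{Introduction}

Two non-isomorphic graphs whose adjacency matrices have the same eigenvalues are called \emph{cospectral mates}. How common it is to have a mate depends on the class of graphs. Almost every tree has one, by a theorem of Schwenk \cite{Schwenk}. Almost no graph should have one, according to a conjecture of Haemers \cite{vDH,Haemers}. That conjecture is open, although Xiang \cite{Xiang} recently proved the variant in which the spectrum of the complement is also given.

Van de Berg and Van Werde \cite{BW} studied the question for the largest component $\Giant$ of a sparse Erd\H{o}s--R\'enyi graph $G(n,\lambda/n)$. For fixed $\lambda>1$, they showed that exchanging pendant trees gives exponentially many mates. They conjectured that no mate exists once the pendant trees are removed, that is, for the \emph{$2$-core} $\Core$ \cite[Conjecture 1.3]{BW}.

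Their main evidence concerns switchings. A graph $H$ arises from $G$ by a \emph{switching of size at most $m$} if, for suitable orderings of the vertices,
\begin{equation}\label{eq:switch}
A_H=(Q\oplus I)^{\T}A_G(Q\oplus I)
\end{equation}
with $Q$ an orthogonal matrix of order at most $m$. Both Schwenk's construction and Godsil--McKay switching \cite{GM} have this form. By \cite[Theorem 1.7]{BW}, switchings of bounded size typically give no mate of the $2$-core.

Condition \eqref{eq:switch} restricts the reason for which two graphs are cospectral, since it says that the similarity fixes almost every vertex. Moving even one edge might preserve the characteristic polynomial through an accident that involves the entire graph, with a similarity that fixes no vertex at all. It was therefore asked in \cite[Section 1.3]{BW} whether every modification of a bounded number of edges can be ruled out. The present paper answers this question for fixed $\lambda$.

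\subsection{The $2$-core has no mate nearby}

The \emph{edit distance} between two graphs of the same order is the least number of edge additions and deletions that turns one into a graph isomorphic to the other. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$.

\begin{theorem}\label{thm:core}
For every fixed $\lambda>1$ there exists $c>0$ such that, with high probability, $\Core$ has no cospectral mate at edit distance at most $n^c$.
\end{theorem}

The edges may be chosen with full knowledge of the graph. Only the adjacency spectrum is used, and nothing is assumed about the orthogonal matrix that relates the two graphs. The theorem also has an algebraic form.

\begin{corollary}\label{cor:rank}
Let $\lambda$ and $c$ be as in Theorem \ref{thm:core}. With high probability, every cospectral mate $H$ of $\Core$ satisfies $\operatorname{rank}(A_H-A_{\Core})>n^{c/2}$ under every ordering of its vertices.
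\end{corollary}

In particular, no mate arises by rewiring $n^{c/2}/2$ vertices arbitrarily, or by conjugating with a product of that many arbitrary reflections.

\subsection{Nearby mates of the giant come from switchings}

Theorem \ref{thm:core} is false for the giant, because Schwenk's construction changes a bounded number of edges. We show that small switchings account for all of its nearby mates.

\begin{theorem}\label{thm:giant}
For every fixed $\lambda>1$ there exist $c,C>0$ such that the following holds with high probability. Every cospectral mate of $\Giant$ at edit distance $r\leq n^c$ arises from $\Giant$ by a switching of size at most $Cr\ln n$.
\end{theorem}

The two theorems are proved together, and the idea is as follows. A vertex whose degree has order $\ln n/\ln\ln n$ creates an eigenvalue with a rapidly decaying eigenvector. A distant modification moves this eigenvalue very little, but cospectrality requires that it does not move at all. We use $n^a$ such vertices as tests, for a small $a>0$. Each carries two long paths that end at random places. Varying the lengths of these paths isolates one entry of a difference of two resolvents. It follows that a given modification fails each test with probability bounded away from zero, unless nearly all entries of that difference vanish. The exceptional case gives a switching. Otherwise we obtain a probability $\exp(-\Omega(n^a))$, which allows a union bound over all modifications.

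The main difficulty is that the tests are dependent. We have no lower bound on how far an eigenvalue moves, so the weak influence of one test on another cannot simply be ignored. We compare that influence to the tested quantity itself, by showing that a solution of the eigenvalue equation which is large on a fairly large set cannot be much smaller almost everywhere else.

\subsection{Related work and open questions}

The earlier results on the adjacency spectrum of random graphs that are closest to ours restrict the orthogonal matrix. Besides \cite{BW}, Wang and Zhao \cite{WZ} excluded rational matrices of fixed level for dense random graphs, and Zhao \cite{Zhao} allowed denominators that grow with $n$. The rationality of the matrix is also the starting point of \cite{Xiang}, where it follows from the spectrum of the complement.

Localization at vertices of large degree, and anticoncentration of the resulting eigenvalues, were developed by Alt, Ducatez and Knowles \cite{ADK1,ADK2} and, for constant average degree, by Hiesmayr and McKenzie \cite{HM}. We borrow this picture, and prove the rather crude estimates that we need. The description of the giant by Ding, Lubetzky and Peres \cite{DLP} is our only external input beyond textbook facts.

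The exponent $c$ that we obtain is small and depends on $\lambda$. Unlike \cite[Theorem 1.7]{BW}, our results do not cover growing $\lambda$. Since cospectral graphs have equally many edges, the conjecture of \cite{BW} for fixed $\lambda$ is Theorem \ref{thm:core} with $2\lambda n$ in place of $n^c$. A natural intermediate problem is to reach every exponent $c<1$.

\subsection{Outline}

Section \ref{sec:spread} studies solutions of the eigenvalue equation. Section \ref{sec:reduce} deduces the results above from Theorem \ref{thm:main}, our main technical result. The tests are constructed in Section \ref{sec:probes}, and Theorem \ref{thm:main} is proved in Section \ref{sec:proof}.

\section{Solutions of the eigenvalue equation spread out}\label{sec:spread}

From now on $\lambda>1$ is fixed and $n$ is large. The letter $\cG$ denotes either the giant or its $2$-core, with the same choice throughout. Let $\beta\in(0,1)$ solve $\beta=1-e^{-\lambda\beta}$, so that the giant has $(\beta+o(1))n$ vertices with high probability. Put
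\begin{equation}
D:=\Bigl\lfloor\frac{\ln n}{4\ln\ln n}\Bigr\rfloor,\qquad x_0:=\tfrac12\sqrt{\beta D}.
\end{equation}

The \emph{kernel} is the multigraph obtained from the $2$-core by suppressing its vertices of degree two. Its minimum degree is at least three. A kernel edge $e$ stands for a path, whose length we denote by $\ell(e)$. The components that remain when the kernel vertices are deleted from $\cG$ are called \emph{cells}. Each cell is a tree that is joined to the kernel vertices by one or two edges.

We use the following model from \cite[Theorem 1]{DLP}. Let $\mu<1$ satisfy $\mu e^{-\mu}=\lambda e^{-\lambda}$, and let $\Lambda$ be normal with mean $\lambda-\mu$ and variance $1/n$. Take independent Poisson$(\Lambda)$ variables $d_1,\dots,d_n$, conditioned on the sum of those that are at least three being even. Form the configuration multigraph with these latter degrees. Replace its edges by paths of independent Geometric$(1-\mu)$ lengths, and attach an independent Poisson$(\mu)$ Galton--Watson tree to every vertex. Every graph property that holds with high probability in this model also does so for $\Giant$.

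\begin{lemma}\label{lem:typical}
There are $c_0\in(0,1/3)$ and $C_0>0$, depending only on $\lambda$, such that $\cG$ has the following properties with high probability.
\begin{enumerate}
\item[(K1)] Any $v\leq c_0n$ kernel vertices span at most $1.01v$ kernel edges.
\item[(K2)] If $\sqrt n\leq\sigma\leq c_0n$, then any $t\leq c_0n$ kernel edges that form at most $\sigma$ components have total length at most $C_0(t+\sigma\ln(n/\sigma))$.
\item[(K3)] The kernel is nonempty, and a kernel vertex together with its adjacent cells has at most $C_0\ln n$ vertices.
\item[(K4)] All degrees are at most $\ln n$, and at most $n^{1-\beta/100}$ of them exceed $\beta D/16$.
\end{enumerate}
\end{lemma}

\begin{proof}
A vertex of $G(n,\lambda/n)$ has degree at least $d$ with probability at most $\lambda^d/d!$. This is $n^{-\beta/64+o(1)}$ for $d=\beta D/16+O(1)$, and it is $o(1/n)$ for $d\geq\ln n$. Hence (K4) holds.

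For the other properties we use the model. The size in (K3) is a compound sum of Poisson, geometric and subcritical Galton--Watson variables. It has an exponential tail, so (K3) follows by a union bound. With high probability the kernel has $M=\Theta(n)$ edges and $\sum_u2^{d_u}\leq Cn$. Condition on such degrees. For $t\leq M/2$, the expected number of kernel subgraphs with $v$ vertices and $t$ edges is at most
\begin{equation}\label{eq:count}
\frac{(Cn)^v}{v!}\Bigl(\frac{2t}{M}\Bigr)^t.
\end{equation}
Indeed, the first factor bounds the choices of vertices and half-edges, there are at most $(2t)^t$ pairings, and each is present with probability at most $M^{-t}$.

For $t=\lfloor1.01v\rfloor+1$, the bound \eqref{eq:count} is at most $(C'(v/n)^{1/100})^v$. Its sum over $v\leq c_0n$ tends to zero if $c_0$ is small, which proves (K1). In (K2) we have $v\leq t+\sigma$, so \eqref{eq:count} is at most $(C')^t(C'n/\sigma)^\sigma$. The total length of $t$ given edges exceeds $L$ with probability at most $2^te^{-\varepsilon L}$ for some $\varepsilon(\lambda)>0$. A union bound over $v,t,\sigma$ proves (K2) for large $C_0$.
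\end{proof}

We call $\cG$ \emph{typical} if (K1)--(K4) hold, and put $c_1:=c_0/16$.

\begin{lemma}\label{lem:forest}
Let $x\in\mathbb{C}\setminus\{0\}$, and let $F$ be a forest with maximum degree at most $|x|^2/4$. Then $x-A_F$ is invertible. For vertices $u,w$ at distance $d<\infty$, the $(u,w)$ entry of the inverse has modulus at most $(2/|x|)^{d+1}$. If $x>0$, then this entry is at least $x^{-d-1}$.
\end{lemma}

\begin{proof}
Root the component at $u$ and define, starting from the leaves,
\begin{equation}\label{eq:m}
m_w(x):=\Bigl(x-\sum_{z\textnormal{ child of }w}m_z(x)\Bigr)^{-1}.
\end{equation}
Induction gives $|m_w|\leq2/|x|$, and $m_w\geq1/x$ if $x>0$. By Gaussian elimination the matrix is invertible, and the entry is the product of the $m_z$ along the path from $u$ to $w$.
\end{proof}

Given $x$ and $y\colon V(\cG)\to\bbR$, a \emph{source} of $y$ is a vertex $w$ with $(A_{\cG}y)(w)\neq xy(w)$. The next lemma is a quantitative form of the zero forcing rule \cite{AIM}: at a vertex that is not a source, one large term in the equation must be balanced by another.

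\begin{lemma}\label{lem:step}
Let $\cG$ be typical and $x\geq4$. Let $Y$ contain all sources of $y$ and all vertices of degree greater than $x^2/4$.
\begin{enumerate}
\item On a cell that avoids $Y$, the function $|y|$ is bounded by its maximum over the adjacent kernel vertices.
\item Let $S$ be a nonempty set of kernel vertices with $100\,\#Y\leq\#S\leq c_1n$, on which $|y|\geq\tau$. Choose three half-edges at each vertex of $S$, and let $L\,\#S$ be the total length of the edges that contain them. Then $|y|\geq\tau x^{-40L}$ on at least $\#S/3$ kernel vertices outside $S$, each of which is an endpoint of a chosen edge or a kernel neighbor of such an endpoint.
\end{enumerate}
\end{lemma}

\begin{proof}
On a cell that avoids $Y$, solve the equations in terms of the adjacent kernel vertices. By Lemma \ref{lem:forest} there are at most two terms, with coefficients at most $2/x$. This proves (1).

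Call a kernel vertex $w$ \emph{clean} if it and its adjacent cells avoid $Y$. At most $2\,\#Y$ kernel vertices are not clean. At a clean vertex, eliminating the cells gives
\[
\alpha_wy(w)=\sum_{e=ww'}t_ey(w'),\qquad|\alpha_w|\leq x,\qquad x^{1-\ell(e)}\leq t_e\leq1,
\]
where the sum is over the half-edges at $w$. Suppose that a clean vertex $w\notin S$ has exactly one kernel edge $e$ to $S$. Since $x+x^2/4\leq x^2$, there is then a vertex $w^+\notin S$, equal or adjacent to $w$ in the kernel, with $|y(w^+)|\geq\tau x^{-1-\ell(e)}\geq\tau x^{-2\ell(e)}$.

Consider the endpoints outside $S$ of the chosen edges. Among those with exactly one kernel edge to $S$, discard the ones that are not clean or for which that edge is longer than $20L$. At most $0.07\,\#S$ vertices are discarded. Let $O$ be the set of remaining endpoints, and let $S'$ be the set of all $w^+$ for $w\in O$ with exactly one edge to $S$. Then $|y|\geq\tau x^{-40L}$ on $S'$.

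The set $S\cup O\cup S'$ has at most $7\,\#S$ elements. In the subgraph that it spans, the degrees on $S$ add up to at least $2.93\,\#S$, and every vertex of $O\setminus S'$ has degree at least two. Thus (K1) gives
\[
2.93\,\#S+2\,\#(O\setminus S')\leq2\bigl(\#S+\#(O\setminus S')+\#S'\bigr)+0.14\,\#S.
\]
It follows that $\#S'\geq\#S/3$.
\end{proof}

\begin{lemma}\label{lem:spread}
There is $C_1$, depending only on $\lambda$, such that the following holds for every fixed $0<a<\beta/1000$ and all large $n$. Let $\cG$ be typical, let $x\in[x_0,2\sqrt D]$, and let $y$ have at most $\sqrt n$ sources. If $|y|\geq\tau$ on at least $n^{1-4a}$ vertices, then $|y|\geq\tau D^{-C_1a\ln n}$ on at least $c_1n$ vertices.
\end{lemma}

\begin{proof}
By (K4) we can take $\#Y\leq2n^{1-\beta/100}$ in Lemma \ref{lem:step}. Its first part and (K3) give a set $S_0$ of $\sigma:=\lceil n^{1-5a}\rceil\geq100\,\#Y$ kernel vertices on which $|y|\geq\tau$. As long as $\#S_i\leq c_1n$, obtain $S_{i+1}$ by adding $\lceil\#S_i/3\rceil$ vertices from the second part. There are at most $20a\ln n$ such steps.

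Let $L_i$ be the value of $L$ in step $i$. Consider all edges chosen up to and including that step, together with at most one connecting edge for each vertex added earlier. These are at most $16\,\#S_i$ edges, and each of their components meets $S_0$. By (K2),
\[
L_i\leq C_0\bigl(16+5a\ln n\cdot(3/4)^i\bigr).
\]
Hence $\sum_iL_i\leq340C_0a\ln n$. The total loss is the factor $x^{-40\sum_iL_i}$, and $x\leq D$.
\end{proof}

\begin{lemma}\label{lem:support}
Let $\cG$ be typical and $x>n$. If $y$ has at most $r$ sources, where $r\geq1$, and its support has at most $c_1n$ vertices, then its support has at most $101C_0r\ln n$ vertices.
\end{lemma}

\begin{proof}
Let $S$ be the set of kernel vertices in the support. Then $\#S<100r$, since otherwise Lemma \ref{lem:step}(2) would find more of them. By Lemma \ref{lem:step}(1), the rest of the support lies in cells that are adjacent to $S$ or contain a source. Now apply (K3).
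\end{proof}

\section{From walk counts to switchings --- Proofs of Theorems \ref{thm:core} and \ref{thm:giant}}\label{sec:reduce}

\begin{definition}
Graphs $G$ and $H$ on the same vertex set \emph{agree on} a set $S$ if $(A_G^t)_{uv}=(A_H^t)_{uv}$ for all $u,v\in S$ and $t\geq0$. Equivalently, the resolvents $(x-A_G)^{-1}$ and $(x-A_H)^{-1}$ have the same $S\times S$ block as functions of $x$.
\end{definition}

Our main technical result is the following.

\begin{theorem}\label{thm:main}
There is $a=a(\lambda)>0$ such that the following holds with high probability. If a graph $H$ on $V(\cG)$ has the same spectrum as $\cG$ and differs from it in at most $n^{a/2}$ edges, then $\cG$ and $H$ agree on a set that omits at most $n^{1-2a}$ vertices.
\end{theorem}

\subsection{Agreement gives a small switching}

For $X=V\setminus S$, let $B$ be the $X\times S$ block of $A_G$ and put $\Sigma_G(x):=B^{\T}(x-A_{G[X]})^{-1}B$. The coefficient of $x^{-t}$ in its $(u,v)$ entry counts the walks from $u$ to $v$ with $t\geq1$ interior vertices, all of them in $X$. We call these \emph{walks through $X$}.

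\begin{lemma}\label{lem:equiv}
For graphs $G,H$ with the same vertex set and the same spectrum, the following are equivalent:
\begin{enumerate}
\item $G$ and $H$ agree on $S$;
\item $G[S]=H[S]$ and $\Sigma_G=\Sigma_H$;
\item there is an orthogonal $Q$ with $QA_G=A_HQ$ and $Qe_v=e_v$ for all $v\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
The $S\times S$ block of the resolvent is $(x-A_{G[S]}-\Sigma_G(x))^{-1}$, and $\Sigma_G$ vanishes at infinity. So (1) and (2) are equivalent. Clearly (3) implies (1). Given (1), the rule $A_G^te_v\mapsto A_H^te_v$ for $v\in S$ preserves inner products. It defines an isometry between two invariant subspaces that intertwines $A_G$ and $A_H$. The restrictions to the orthogonal complements then have the same spectrum, so the isometry extends as required.
\end{proof}

\begin{lemma}\label{lem:shrink}
Let $\cG$ be typical, and let $H$ differ from it in $r\geq1$ edges. If they agree on a set $S$ that omits at most $c_1n$ vertices, then they agree on a set that omits at most $202C_0r\ln n$ vertices.
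\end{lemma}

\begin{proof}
Fix a transcendental $x>n$ and put $Z:=(x-A_H)^{-1}-(x-A_{\cG})^{-1}$. Since
\begin{equation}\label{eq:resolvent}
(x-A_{\cG})Z=(A_H-A_{\cG})(x-A_H)^{-1},
\end{equation}
each column of $Z$ has its sources among the at most $2r$ endpoints of the changed edges. Consider the vector space of all functions that have their sources there and vanish on $S$. The union $X$ of their supports is the support of a generic member. So $\#X\leq202C_0r\ln n$ by Lemma \ref{lem:support}.

For $u\in S$, the column $Z(\cdot,u)$ lies in this space and vanishes outside $X$. By symmetry, every column $Z(\cdot,w)$ with $w\notin X$ then lies in the space too, and vanishes outside $X$. The entries of $Z$ are values of rational functions over $\mathbb{Q}$, so those that vanish at $x$ vanish identically.
\end{proof}

\subsection{Agreement gives an isomorphism in the $2$-core}

We need an extension of \cite[Theorem 1.7]{BW} to switchings of growing size. The neighborhood graph, the observation that it has minimum degree two, and the separate treatment of unions of cycles all come from \cite[Section 3]{BW}. The new step is the treatment of a component that is not a cycle.

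\begin{proposition}\label{prop:iso}
Let $G$ be a typical $2$-core, and let $H$ have the same spectrum. If $G$ and $H$ agree on a set that omits at most $n/\ln^2n$ vertices, then $G\cong H$.
\end{proposition}

\begin{proof}
Among all relabelings of $H$ and all sets $S$ of agreement, choose one for which $X=V\setminus S$ is smallest. Suppose that $X\neq\emptyset$, and take $Q$ from Lemma \ref{lem:equiv}. For $z\in S$, the matrix $Q$ maps the indicator of $N_G(z)\cap X$ to that of $N_H(z)\cap X$. These sets thus have equal size. The size is not one, since otherwise $Q$ would fix another vertex after a relabeling. Hence the neighborhood graph $G_X$, formed by the edges that meet $X$, has minimum degree at least two.

Assume first that some component of $G_X$ is not a cycle. It corresponds to a kernel subgraph with $v\leq c_0n$ vertices and $v+h$ edges, where $h\geq1$. By (K1), $v\geq100h$. The component has at most $2h$ vertices of degree at least three, which are joined by at most $3h$ paths whose interior vertices have degree two in $G_X$. One of these paths therefore has at least five kernel vertices in its interior. They belong to $S$, because vertices of $X$ keep their full degree in $G_X$.

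Let $z_{-2},\dots,z_2$ be five successive vertices of $S$ in the interior of that path. The segments between them are components of $G[X]$. Write $P$ for the segment between $z_{-1}$ and $z_0$, and $P'$ for the one between $z_0$ and $z_1$. No walk through $X$ joins $z_{-1}$ to $z_1$, and such walks join $z_0$ only to $z_{-1},z_0,z_1$. The same is true in $H$, since $\Sigma_G=\Sigma_H$.

Consequently, the two neighbors of $z_0$ in $H[X]$ lie in distinct components $K,K'$, which are adjacent to $z_{-1}$ and $z_1$, respectively. Shortest walks through $X$ show that $K$ and $K'$ contain copies of $P$ and $P'$ that start at these neighbors. Any further edge of $K$ or $K'$ would give more walks through $X$ from $z_0$ to itself in $H$ than in $G$. So $K$ is a copy of $P$. Its only neighbors in $S$ are $z_0$ and $z_{-1}$, and $z_{-1}$ is adjacent only to its far end, as there would otherwise be a shorter walk. We can thus relabel $H$ inside $X$ so that $K=P$, with the same edges to $S$. Subtracting the contribution of $P$ from $\Sigma_G=\Sigma_H$ shows that the graphs agree on $S\cup V(P)$. This contradicts minimality.

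Assume next that $G_X$ is $2$-regular. The restriction of $Q$ shows that $H_X$ has the same spectrum, so $H_X$ is $2$-regular too; regularity is determined by the spectrum \cite{vDH}. Each component of $G[X]$ or $H[X]$ is therefore a cycle or a path attached to $S$ at both ends. Cycles do not occur in $G[X]$, as $G$ is connected.

Let $\chi_p$ be the characteristic polynomial of the path on $p$ vertices. Such a path between distinct $u,v\in S$ contributes $1/\chi_p$ to the $(u,v)$ entry of $\Sigma$. These functions are linearly independent, so $G$ and $H$ have the same paths between $u$ and $v$. After subtracting these paths, the $(u,u)$ entry is either zero or the contribution $2(\chi_{p-1}+1)/\chi_p$ of one path from $u$ to itself. This determines $p$, since the expressions for $p<p'$ differ by $2x^{-p}+O(x^{-p-1})$. Thus $H$ has the same attached paths as $G$. They cover $X$, so $H\cong G$, which again contradicts minimality.
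\end{proof}

\subsection{Proofs of the results in the introduction}

\begin{proof}[Proofs of Theorems \ref{thm:core} and \ref{thm:giant}]
Take $c=a/2$, and assume the conclusions of Lemma \ref{lem:typical} and Theorem \ref{thm:main}. Label a mate so that its edit distance is attained. For the $2$-core, Proposition \ref{prop:iso} gives a contradiction. For the giant, Lemmas \ref{lem:shrink} and \ref{lem:equiv} give a switching of size at most $202C_0r\ln n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rank}]
By (K4), the common spectral radius is at most $\ln n$. Hence $H$ has maximum degree at most $\ln^2n$, and the difference of the adjacency matrices has at most $2\ln^2n$ nonzero entries per row and column. If its rank is $m$, then every nonzero column is nonzero in one of $m$ rows that span the row space. There are thus at most $4m\ln^4n$ nonzero entries. Apply Theorem \ref{thm:core}.
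\end{proof}

\section{The random graph contains independent probes}\label{sec:probes}

Put $\delta:=\beta/(6000\lambda)$, and let $a>0$ be sufficiently small in terms of $\lambda$. Define
\begin{equation}
j:=\lfloor\delta\ln n\rfloor,\quad k:=\Bigl\lfloor\frac{a\ln n}{\ln\lambda}\Bigr\rfloor,\quad T:=\lfloor n^a\rfloor,\quad s:=D^{-j/2},\quad\rho:=D^{-k/2}.
\end{equation}
Then $\lambda^{30j}\leq e^{30\lambda j}\leq n^{\beta/200}$. Among other things, we take $a<\beta/1000$ so small that
\begin{equation}\label{eq:small}
\rho\geq s^{1/4}\qquad\textnormal{and}\qquad n^{-2}D^{-2C_1a\ln n}\geq s^{1/4}.
\end{equation}
Since $D\to\infty$, every fixed positive power of $s$ or $\rho$ decays faster than any power of $n$. Polynomial factors will therefore not matter. We write $f\lesssim g$ or $f=\tilde O(g)$ if $|f|\leq n^Cg$ for some $C=C(\lambda,a)$. For example, $x^{-j}\lesssim s\lesssim x^{-j}$ when $x$ has order $\sqrt D$.

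\subsection{Adding probes}

\begin{definition}
A \emph{probe} is the following random ordered tree. Its root, the \emph{hub}, has $D$ \emph{ordinary} children. Each starts an independent Poisson$(\lambda)$ Galton--Watson tree of ordinary vertices, which is stopped at distance $k+1$ from the hub. Two paths, the \emph{antennas}, also start at the hub. Their lengths $\ell,\ell'$ are independent and uniform on $\{j,3j\}$. The \emph{terminals} are the ordinary vertices at depth $k+1$ and the two ends of the antennas. All other vertices are \emph{inner}.
\end{definition}

The expected size of a probe is $n^{a+o(1)}$, so its size exceeds $n^{3a}$ with probability at most $n^{-2a+o(1)}$.

Let $G^-$ have law $G(n,\lambda/n)$. We label the inner vertices of a probe by independent uniform isolated vertices of $G^-$, and the terminals by independent uniform vertices of $G^-$. Each antenna receives $3j-1$ inner labels, of which the first $\ell-1$ or $\ell'-1$ are used. In this way the lengths can be changed while everything else is kept. To \emph{add} the probe means to add its edges, ignoring loops and repetitions. (If there is no isolated vertex, nothing is added.) Let $G$ be obtained by adding $T$ probes that are independent given $G^-$.

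\begin{lemma}\label{lem:tv}
The total variation distance between the law of $G$ and $G(n,\lambda/n)$ tends to zero.
\end{lemma}

\begin{proof}
First add a single probe. A \emph{copy} in a graph $F$ is a subtree on at most $n^{3a}$ vertices that has the form of a probe, with its hub and two antennas marked, and that contains every edge of $F$ at its inner vertices. It is determined by the hub and the first vertex of each antenna, once $\ell,\ell'$ are given. Let $N_{\ell\ell'}(F)$ count the copies with these lengths, and put
\[
\nu_{\ell\ell'}:=n\,\lambda^{D+\ell+\ell'}e^{-\lambda(\ell+\ell'-1)}/D!\geq n^{0.74}.
\]

Consider a copy with $i$ inner vertices, $t$ terminals and $m=i+t-1$ edges. Let $c_w$ be the numbers of children of its $i-(\ell+\ell'-1)$ ordinary inner vertices, so that $\sum c_w=m-D-\ell-\ell'$. The copy has $D!\prod c_w!$ orderings. Given the lengths, each ordered shape has probability $\prod e^{-\lambda}\lambda^{c_w}/c_w!$. Deleting the edges of the copy gives a graph $F^-$ in which the inner vertices are isolated, and $\bbP(G^-=F^-)=(n/\lambda-1)^m\,\bbP(G^-=F)$.

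Suppose that $F$ has at most $e^{-\lambda}n(1+n^{-1/3})$ isolated vertices. By Chebyshev's inequality this fails under $G(n,\lambda/n)$ with probability $O(n^{-1/3})$. Given $G^-=F^-$, the required labels have probability at least $(1-O(n^{3a-1/3}))e^{\lambda i}n^{-i-t}$. Multiplying these factors and summing over the copies gives
\begin{equation}\label{eq:density}
\bbP(\textnormal{the result is }F)\geq(1-n^{-1/4})\,\bbP(G^-=F)\sum_{\ell,\ell'}\frac{N_{\ell\ell'}(F)}{4\nu_{\ell\ell'}}.
\end{equation}

Under $G(n,\lambda/n)$, an ordered shape of size at most $n^{3a}$ contributes
\[
\bigl(1+O(n^{6a-1})\bigr)\frac{n^{i+t}(\lambda/n)^me^{-\lambda i}}{D!\prod c_w!}
\]
to $\bbE N_{\ell\ell'}$. Up to the error factor, this is $\nu_{\ell\ell'}$ times the probability of the shape. Hence $\bbE N_{\ell\ell'}/\nu_{\ell\ell'}$ is within $n^{-2a+o(1)}$ of one.

Changing one edge changes $N_{\ell\ell'}$ by at most $(D+2)^2$ times the number of vertices within distance $3j$ of its endpoints. Comparison with a branching process shows that this number has second moment $O(\lambda^{6j})$. The Efron--Stein inequality gives $\operatorname{Var}N_{\ell\ell'}=O(nD^4\lambda^{6j})\leq n^{1.01}$. Thus $\bbE|N_{\ell\ell'}/\nu_{\ell\ell'}-1|\leq n^{-2a+o(1)}$. By \eqref{eq:density}, one probe changes the law by at most $n^{-2a+o(1)}$.

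A Markov kernel does not increase total variation distance, so $T$ repetitions change the law by $o(1)$. This repeated operation differs from the construction of $G$ only in that later probes avoid inner labels that are no longer isolated. With high probability at most $n^{4a}$ labels are used, so the two can be coupled to coincide with high probability.
\end{proof}

From now on $\cG$ is the giant, or its $2$-core, of this graph $G$. We write $\cG^-$ for the corresponding part of $G^-$. A terminal is \emph{live} if it lies in the giant of $G^-$. Its \emph{port} is then the nearest vertex of $\cG^-$, which may be the terminal itself.

A rooted tree on at most $n$ vertices is \emph{tame} if the root has degree at most $D+2$ and all other degrees are at most $\beta D/16=x_0^2/4$.

\begin{definition}
A family of probes is \emph{regular} if the following conditions hold.
\begin{enumerate}
\item Each probe has at most $n^{3a}$ vertices, and all labels in use are distinct.
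\item After the family is added to $G^-$, the balls of radius $10j$ around the hubs are disjoint and induce tame trees rooted at the hubs.
\item Each terminal lies in a tree with at most $j$ vertices that is either a component of $G^-$ or the full pendant tree at a vertex of the $2$-core of its giant.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:regular}
The family of all $T$ probes is regular with high probability.
\end{lemma}

\begin{proof}
Condition (1) holds with high probability, and then there are at most $n^{4a}$ terminals. Consider their balls of radius $11j$ in $G^-$. By counting paths, a given ball contains a cycle, or two given balls meet, with probability $O(j^2\lambda^{22j}/n)$. A given ball contains a vertex of degree greater than $\beta D/16-1$ with probability at most $\lambda^{11j}n^{-\beta/64+o(1)}\leq n^{-\beta/100}$. A union bound gives (2).

The pendant trees in the model of Section \ref{sec:spread} have sizes with exponential tails. Outside the giant, the graph is a subcritical random graph \cite[Chapter 5]{JLR}, whose component sizes also have exponential tails and which has at most $\ln n$ vertices in cyclic components with high probability. So there is $\varepsilon=\varepsilon(\lambda)>0$ such that, with high probability, at most $n^{1-\varepsilon}$ positions violate (3). Take $a<\varepsilon/5$.
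\end{proof}

Suppose that the probes are regular. Each probe $h$ then contributes a set $W_h$ of vertices to $V(\cG)\setminus V(\cG^-)$. For the giant, $W_h$ consists of the inner vertices and the components of the terminals that are not live, provided that some terminal is live. For the $2$-core, it consists of the tree that joins the ports through the probe, without the ports, provided that there are at least two ports. In the remaining cases $W_h$ is empty. The set $W_h$ lies within distance $4j$ of the hub, and all its outside neighbors are ports of $h$. Deleting $W_h$ from $\cG$ has the same effect as not adding the probe.

Let $\bbT_h$ be the subgraph of $\cG$ induced by its vertices at distance at most $10j$ from the hub in $G$. It is determined by $G^-$ and the probe $h$. We call the distance from the hub the \emph{depth}.

The \emph{head} of a probe is its truncation at depth $k$, where in the case of the $2$-core we keep only the hub and the ancestors of live terminals. The \emph{energy} $\theta^\circ$ of the probe is the spectral radius of its head. If the hub of a regular probe belongs to $\cG$, then $\bbT_h$ is a tame tree whose truncation at depth $k$ is the head. The energy does not depend on $\ell,\ell'$. It depends on the positions of the terminals only through which of them are live.

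\subsection{The energy of a probe is not concentrated}

For a tame tree and $|x|\geq x_0$, define $m_w(x)$ by \eqref{eq:m} at all vertices other than the root. Let $\psi_w$ be the product of the $m_z$ along the path from the root to $w$, with the root omitted, and put
\[
f(x):=x-\sum_{w\textnormal{ child of the root}}m_w(x).
\]
These functions are analytic and $\tilde O(1)$ for $x_0\leq|x|\leq n$, and $f'\geq1$ on $[x_0,\infty)$. The eigenvalues in $[x_0,\infty)$ are the zeros of $f$, so there is at most one. If it exists, it is the spectral radius $\vartheta$, it is at most $2\sqrt D$, and its eigenvector is $(\psi_w(\vartheta))_w$.

\begin{lemma}\label{lem:compare}
Consider two tame trees that coincide up to depth $i=\Theta(\ln n)$. Their functions satisfy $|f-\tilde f|\lesssim D^{-i}$ for $|x|\geq x_0$. If one has spectral radius at least $1.5x_0$, then the spectral radii differ by $\tilde O(D^{-i})$. If moreover one tree contains the other and has an additional vertex at depth $i+1$, then the difference is also $\gtrsim D^{-i}$.
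\end{lemma}

\begin{proof}
By \eqref{eq:m}, $\tilde m_w-m_w=m_w\tilde m_w(\sum\tilde m_z-\sum m_z)$, with sums over the children of $w$ in the respective trees. Iteration gives
\[
f-\tilde f=\sum_{w\textnormal{ at depth }i}\psi_w\tilde\psi_w\Bigl(\sum\tilde m_z-\sum m_z\Bigr).
\]
The bound $|m|\leq2/|x|$ proves the first claim, and $f',\tilde f'\geq1$ proves the second. In the last case, let the tilde refer to the larger tree. For $x\geq x_0$, induction gives $\tilde m_z\geq m_z\geq1/x$. All terms are then nonnegative, and one is at least $x^{-2i-1}$. Finally, $f'\lesssim1$ near the spectral radii by Cauchy's estimate.
\end{proof}

The next proof applies Erd\H{o}s' antichain argument \cite{Erdos} on several scales, after extracting fair coins in the manner of \cite{AGKW}.

\begin{lemma}\label{lem:energy}
Fix $G^-$ with a giant of size $(\beta+o(1))n$. There is an event $\cA$ of probability $1-o(1)$, determined by the head of a probe, on which $\theta^\circ\in[1.8x_0,2\sqrt D]$, and such that every interval $I$ of length $4\rho$ satisfies
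\[
\bbP(\cA,\ \theta^\circ\in I)\leq n^{-4}.
\]
\end{lemma}

\begin{proof}
Let $q_i$ be the probability that an ordinary vertex at depth $i$ is a live terminal or an ancestor of one. Then $q_{k+1}=\beta+o(1)$ and $q_i=1-e^{-\lambda q_{i+1}}$. This iteration moves towards $\beta$, so $q_i=\beta+o(1)$ uniformly. Below depth one, the ordinary part of the head is a branching process. Its offspring law is Poisson$(\lambda)$ for the giant, and Poisson$(\lambda q_{i+1})$ conditioned to be positive for the $2$-core. In both cases the values one and two each have probability at least some $\kappa(\lambda)>0$.

In the case of the $2$-core, the hub has at least $0.9\beta D$ ordinary children with high probability. Each ordinary vertex at depth less than $k$ has at least one child, and two with probability at least $\kappa$. By Chernoff's bound, summed over the levels, each ordinary level is with high probability at least $1+\kappa/2$ times as large as the previous one. The head for the giant contains this tree.

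Hence there is $\varepsilon=\varepsilon(\lambda,a)>0$ for which the following event $\cA$ holds with high probability: the head is tame, the hub has degree at least $0.9\beta D$, and each level between $k/8$ and $k/4$ has at least $n^\varepsilon$ ordinary vertices. On $\cA$ we have $\theta^\circ\geq\sqrt{0.9\beta D}\geq1.8x_0$.

Put $K:=\lceil10/\varepsilon\rceil$, and choose levels $i_0<\dots<i_K$ in that range with gaps of order $\ln n$. If $\cA$ holds and $\theta^\circ\in I$, then Lemma \ref{lem:compare} shows that the following event $\cA_t$ holds for every $t<K$. The truncation at depth $i_{t+1}$ is tame, has hub degree at least $0.9\beta D$, has at least $n^\varepsilon$ ordinary vertices at depth $i_t$, and has spectral radius within $\tilde O(D^{-i_{t+1}})$ of $I$.

Condition on the head up to depth $i_t$. We may generate the subtrees of the ordinary vertices at that depth as follows. Each vertex is declared free with probability $2\kappa$. A free vertex receives two independent child subtrees, and a fair coin decides whether the second is kept. The other vertices follow the remaining part of the law. Condition on everything except the coins. Two distinct comparable outcomes of the coins cannot both satisfy $\cA_t$, since their spectral radii would differ by $\gtrsim D^{-i_t}$. There are at least $\kappa n^\varepsilon$ coins except with exponentially small probability. Sperner's theorem now bounds the conditional probability of $\cA_t$ by $O(n^{-\varepsilon/2})$. The earlier events are determined by the conditioning, so these $K$ bounds may be multiplied.
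\end{proof}

\section{Probes detect a modification --- Proof of Theorem \ref{thm:main}}\label{sec:proof}

In this section we condition on $G^-$. By Lemmas \ref{lem:typical} and \ref{lem:regular} and Markov's inequality, we may assume that its giant is typical and has size $(\beta+o(1))n$, that its other components have size $O(\ln n)$, and that a single probe is regular with conditional probability $1-o(1)$. The probes are now independent. By (K3), a live terminal has any given vertex as its port with probability $O(\ln n/n)$.

Fix a set $\Delta$ of at most $n^{a/2}$ pairs of vertices, and write $V(\Delta)$ for their endpoints. Also fix a set $U_0$ of at least $T-2n^{a/2}$ indices of probes. Let $H$ be obtained from $\cG$ by changing the adjacency of the pairs in $\Delta$. Let $\cE=\cE(\Delta,U_0)$ be the event that all of the following hold:
\begin{itemize}
\item the probes are regular and $\cG$ is typical;
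\item $V(\Delta)$ is contained in $V(\cG)$ and avoids $\bbT_h$ for every $h\in U_0$;
\item $H$ has the same spectrum as $\cG$;
\item $\cG$ and $H$ do not agree on any set that omits at most $n^{1-2a}$ vertices.
\end{itemize}
We will show that $\bbP(\cE)\leq\exp(-\Omega(T))$ by revealing the probes one by one.

\subsection{The difference of the resolvents}\label{sec:Z}

Until Section \ref{sec:end}, fix a nonempty $U\subseteq U_0$ and the values of all probes outside $U$. Assume that $\cE$ is still possible. Let $\Gamma$ be the giant, or its $2$-core, of the graph obtained by adding only the fixed probes. On $\cE$ we have $\Gamma=\cG-W$, where $W:=\bigcup_{h\in U}W_h$ has at most $n^{5a}$ vertices. Let $\Gamma'$ be obtained from $\Gamma$ by changing the pairs in $\Delta$, and define
\[
R(x):=(x-A_\Gamma)^{-1},\qquad R'(x):=(x-A_{\Gamma'})^{-1},\qquad Z(x):=R'(x)-R(x).
\]
These matrices do not depend on the probes in $U$. Let $\cZ\subset\mathbb{C}$ consist of the eigenvalues of $\Gamma$ and $\Gamma'$ and the zeros of those entries of $Z$ that do not vanish identically. Each entry is a quotient of polynomials of degree at most $2n$, so $\#\cZ\leq3n^3$.

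\begin{lemma}\label{lem:quiet}
For every $x\in[x_0,2\sqrt D]\setminus\cZ$ there is a set $S_x\subseteq V(\Gamma)$, omitting at most $n^{1-3a}$ vertices, with the following property. If $\tau_x:=\max_{p,p'\in S_x}|Z_{pp'}(x)|$, then at least $(c_1n)^2$ pairs $(u,u')$ satisfy
\begin{equation}\label{eq:signal}
|Z_{uu'}(x)|\geq s^{1/4}\tau_x.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $Z=R(A_{\Gamma'}-A_\Gamma)R'$ has rank at most $2n^{a/2}$. Among its rows, choose a basis of the row space of maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Remove this basis and repeat with the remaining rows, $\lceil n^{1-4a}\rceil$ times in total. Let $S_x$ index the rows that are left.

The claim is trivial if $\tau_x=0$, so suppose that $\tau_x>0$. Consider any column $y$ of $Z$ and any $p\in S_x$. Each removed basis contains an index at which $|y|\geq|y(p)|/n$. Take an outcome in $\cE$, and extend $y$ by zero to the corresponding graph $\cG$. As in \eqref{eq:resolvent}, its sources lie in $V(\Delta)\cup W$. If $y(p)\neq0$, then Lemma \ref{lem:spread} gives $c_1n$ vertices of $\Gamma$ at which
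\[
|y|\geq n^{-1}D^{-C_1a\ln n}|y(p)|.
\]
Choose $p,p'$ that attain $\tau_x$. Apply this observation first to the column of $p'$ and the index $p$. For each of the resulting $c_1n$ vertices $u$, use the symmetry of $Z$ and apply it to the column of $u$ and the index $p'$. Now \eqref{eq:small} gives \eqref{eq:signal}.
\end{proof}

We fix one such set $S_x$ for each $x$. Suppose that $x$ has distance at least $\rho$ from $\cZ$. Factoring numerators and denominators shows that, for all $p,p'$,
\begin{equation}\label{eq:stable}
\tfrac12|Z_{pp'}(x)|\leq|Z_{pp'}(z)|\leq2|Z_{pp'}(x)|\qquad\textnormal{whenever }z\in\mathbb{C},\ |z-x|\leq\rho/n^2.
\end{equation}
On the disk of half this radius, Cauchy's estimate costs a factor $\tilde O(1/\rho)$ per derivative.

\subsection{A probe is decisive with constant probability}

Consider a probe $v\in U$ that is regular on its own and whose antennas both end in live terminals. Its hub then belongs to the tame tree $\bbT_v$, which we define using only $G^-$ and this probe. Suppose that its energy satisfies $\theta^\circ\geq1.8x_0$. Let $\vartheta$ be the spectral radius of $\bbT_v$, and let $\varphi$ be the eigenvector that equals one at the hub. By Lemma \ref{lem:compare},
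\begin{equation}\label{eq:close}
|\vartheta-\theta^\circ|\lesssim D^{-k}=\rho^2.
\end{equation}
Define $b\in\bbR^{V(\Gamma)}$ by letting $b(p)$ be the value of $\varphi$ at the parent of $p$ if $p$ is a port of $v$, and zero otherwise. The quantity
\[
\Phi:=b^{\T}Z(\vartheta)b
\]
measures, to first order, how far the modification moves the eigenvalue at the hub.

Call a real number $x$ \emph{common} if the energy of a random probe is within $\rho$ of $x$ with probability greater than $1/n$.

\begin{definition}
The probe $v$, with energy $x=\theta^\circ$, is \emph{decisive} if
\begin{enumerate}
\item[(D1)] it is regular on its own, and both antennas end in live terminals;
\item[(D2)] $x$ lies in $[1.8x_0,2\sqrt D]$, has distance at least $\rho$ from $\cZ$, and is not common;
\item[(D3)] all its ports lie in $S_x$;
\item[(D4)] $|\Phi|\geq s^3\tau_x$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:decisive}
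The probe $v$ is decisive with probability at least $\gamma:=\beta^2c_1^2/20$.
\end{lemma}

\begin{proof}
A set of common points at mutual distances greater than $2\rho$ has at most $n$ elements. So the common points and the real points within $\rho$ of $\cZ$ are covered by $O(n^3)$ intervals of length $4\rho$. By Lemma \ref{lem:energy}, (D2) holds with high probability.

First reveal the ordinary part of the tree and which terminals are live. This determines $x$, and the live terminals remain independent and uniform in the giant of $G^-$. The probability that (D2) holds and (D3) fails is therefore at most $n^{a+o(1)}\cdot n^{1-3a}\cdot O(\ln n/n)=o(1)$.

Let $u,u'$ be the ends of the antennas. Both are live with probability $\beta^2+o(1)$. Given this and (D2), they lie in $V(\cG^-)$ and satisfy \eqref{eq:signal} with probability at least $c_1^2/2$, because $\Gamma$ has at most $n^{5a}$ vertices outside $\cG^-$. Finally, with high probability the probe is regular for all four values of $(\ell,\ell')$. All these events hold together with probability at least $4\gamma$, and they do not depend on $(\ell,\ell')$. It suffices to show that they imply (D4) for one of the four values. We may assume that $\tau:=\tau_x>0$.

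For a quantity $F_{\ell\ell'}$ that depends on the lengths, put
\[
\nabla F:=F_{j,j}-F_{j,3j}-F_{3j,j}+F_{3j,3j}.
\]
The ordinary branches of $\bbT_v$ are the same in all four cases. The branch along an antenna depends only on the length of that antenna, and its two versions coincide up to depth $j$. By Lemma \ref{lem:compare}, the functions $f$ of the four trees therefore have the form
\[
f_{\ell\ell'}=f_*+\mathbf{1}_{\ell=j}\,\eta+\mathbf{1}_{\ell'=j}\,\eta',\qquad\textnormal{with }\eta,\eta'=\tilde O(s^2)\textnormal{ on }|z|\geq x_0.
\]
Their zeros $\vartheta_{\ell\ell'}$ are within $\tilde O(s^2)$ of the zero $\vartheta_*$ of $f_*$. Taylor expansion gives
\[
f_*'(\vartheta_*)(\vartheta_{\ell\ell'}-\vartheta_*)=-\mathbf{1}_{\ell=j}\,\eta(\vartheta_*)-\mathbf{1}_{\ell'=j}\,\eta'(\vartheta_*)+\tilde O(s^4).
\]
Since $f_*'\geq1$, it follows that $\nabla\vartheta=\tilde O(s^4)$.

The formula $\varphi(w)=\psi_w(\vartheta)$ shows that $b$ is the value at $\vartheta_{\ell\ell'}$ of an analytic vector $b_0+\alpha_\ell e_u+\alpha'_{\ell'}e_{u'}$. Here $b_0=\tilde O(1)$ is supported on the ordinary ports and does not depend on the lengths. Further, $\alpha_\ell$ is a product of $\ell-1$ factors $m_w$. Hence $\alpha_\ell=\tilde O(D^{-\ell/2})$, and $\alpha_j\gtrsim s$ on $[x_0,2\sqrt D]$. The same holds for $\alpha'$. Expanding the quadratic form gives
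\[
\Phi_{\ell\ell'}=\bigl(g+g_\ell+g'_{\ell'}+2\alpha_\ell\alpha'_{\ell'}Z_{uu'}\bigr)(\vartheta_{\ell\ell'}),
\]
where each function depends only on the lengths that are displayed. By (D3) and \eqref{eq:stable}, we have $g=\tilde O(\tau)$ and $g_\ell,g'_{\ell'}=\tilde O(s\tau)$ on the disk in \eqref{eq:stable}. By \eqref{eq:close}, all four zeros lie in the disk of half that radius.

Expand around $\vartheta_*$. The contribution of $g$ to $\nabla\Phi$ is $\tilde O(s^4\tau/\rho^2)$. The contribution of $g_\ell+g'_{\ell'}$ is $\tilde O(s^3\tau/\rho)$, since its values at $\vartheta_*$ cancel. The last term is $\tilde O(s^4\tau)$ unless $\ell=\ell'=j$. By \eqref{eq:small}, all of these are $\tilde O(s^{11/4}\tau)$. For $\ell=\ell'=j$, the last term has modulus $\gtrsim s^{9/4}\tau$ by \eqref{eq:signal} and \eqref{eq:stable}. Thus $|\nabla\Phi|\geq4s^3\tau$, and one of the four values satisfies (D4).
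\end{proof}

\subsection{Cospectrality requires interference}

Let $v$ be decisive with energy $x$. We say that a probe $h\in U\setminus\{v\}$ \emph{interferes} if it has a port outside $S_x$, or if its energy is within $\rho$ of $x$. Given the probe $v$, each $h$ interferes with probability at most
\begin{equation}\label{eq:interfere}
n^{a+o(1)}\cdot n^{1-3a}\cdot O(\ln n/n)+1/n=n^{-2a+o(1)}.
\end{equation}

\begin{lemma}\label{lem:interfere}
If $\cE$ holds and $v$ is decisive, then some probe in $U\setminus\{v\}$ interferes.
\end{lemma}

\begin{proof}
Suppose that none does. The graphs $\cG$ and $H$ have the same $W\times W$ block $A_W$ and the same $V(\Gamma)\times W$ block $B$ in their adjacency matrices. All nonzero rows of $B$ are indexed by ports, and hence by elements of $S_x$. Write $\tau:=\tau_x$.

If $\tau=0$, then $Z$ vanishes identically on $S_x\times S_x$, since $x\notin\cZ$. The $V(\Gamma)\times V(\Gamma)$ block of $(z-A_{\cG})^{-1}$ is
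\[
R+RB(z-A_W-B^{\T}RB)^{-1}B^{\T}R.
\]
Its restriction to $S_x\times S_x$ only involves entries of $R$ in $S_x\times S_x$. So $\cG$ and $H$ agree on $S_x$, which contradicts $\cE$. We may thus assume that $\tau>0$.

Extend $\varphi$ by zero. Its values at depth $10j$ are $\tilde O(s^{10})$, so $\|(A_{\cG}-\vartheta)\varphi\|\lesssim s^{10}$. Hence $\cG$ has an eigenvalue $\theta=\vartheta+\tilde O(s^{10})$, which is also an eigenvalue of $H$. We claim that corresponding eigenvectors $\xi$ of $\cG$ and $\xi'$ of $H$ can be scaled so that
\begin{equation}\label{eq:local}
\|\xi-\varphi\|+\|\xi'-\varphi\|\lesssim s^5/\rho.
\end{equation}

To see this, first let $\xi$ have norm one. For $h\in U$, restrict it to the forest obtained from $\bbT_h$ by deleting the hub, if present. This restriction satisfies the eigenvalue equation of the forest except at depths $1$ and $10j$. By Lemma \ref{lem:forest}, it is $\tilde O(s^5)$ at depths $5j$ and $5j+1$. Let $\xi_h$ be the part of $\xi$ on the vertices of $\bbT_h$ of depth at most $5j$, and put $\xi_{\rm out}:=\xi-\sum_{h\in U}\xi_h$. Then $\xi_{\rm out}$ is supported on $V(\Gamma)$, and
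\[
\|(A_{\bbT_h}-\theta)\xi_h\|\lesssim s^5,\qquad\|(A_\Gamma-\theta)\xi_{\rm out}\|\lesssim s^5.
\]

By (D2) and \eqref{eq:close}, the spectrum of $\Gamma$ has distance at least $\rho/2$ from $\theta$. The same holds for $\bbT_h$ with $h\neq v$. Indeed, a closer eigenvalue would force $\bbT_h$ to contain its hub, by Lemma \ref{lem:forest}. The energy of $h$ would then be within $\rho$ of $x$, by Lemma \ref{lem:compare}. It follows that $\xi_{\rm out}$ and the $\xi_h$ with $h\neq v$ have norm $\tilde O(s^5/\rho)$. All eigenvalues of $\bbT_v$ other than $\vartheta$ are smaller than $x_0$, so $\xi_v$ is within $\tilde O(s^5)$ of a multiple of $\varphi$. Since $1\leq\|\varphi\|\leq\sqrt n$, rescaling proves \eqref{eq:local} for $\xi$. The proof for $\xi'$ is the same with $\Gamma'$ in place of $\Gamma$, because $V(\Delta)$ avoids every $\bbT_h$ with $h\in U$.

Eliminating the coordinates in $V(\Gamma)$ from the two eigenvalue equations gives
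\[
(\theta-A_W)\xi_W=B^{\T}R(\theta)B\xi_W,\qquad(\theta-A_W)\xi'_W=B^{\T}R'(\theta)B\xi'_W.
\]
Take the inner product of the first equation with $\xi'_W$ and of the second with $\xi_W$. Subtraction yields the exact identity
\[
(B\xi'_W)^{\T}Z(\theta)(B\xi_W)=0.
\]
Now $B\varphi_W=b$, and all entries of $Z(\theta)$ that occur here have modulus at most $2\tau$, by \eqref{eq:stable}. So \eqref{eq:local} gives $b^{\T}Z(\theta)b=\tilde O(s^5\tau/\rho)$. Replacing $\theta$ by $\vartheta$ changes this by $\tilde O(s^{10}\tau/\rho)$. By \eqref{eq:small}, we obtain $|\Phi|\lesssim s^{19/4}\tau$, which contradicts (D4).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:end}

Let $p_t$ be the supremum of the conditional probability of $\cE$ given the probes outside $U$, taken over all $U\subseteq U_0$ with $\#U\geq t$ and all values of those probes. This sequence is nonincreasing.

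Let $\#U\geq t\geq2$, and reveal one probe $v\in U$. If $\cE$ was still possible, then by Lemma \ref{lem:decisive} the probe fails to be decisive with probability at most $1-\gamma$. In that case $\cE$ has conditional probability at most $p_{t-1}$. If $v$ is decisive, then by Lemma \ref{lem:interfere} the event $\cE$ requires that some $h\in U\setminus\{v\}$ interferes. For each $h$, this has probability at most \eqref{eq:interfere} and is determined by revealing $h$ alone. After that, $\cE$ has conditional probability at most $p_{t-2}$. A union bound over $h$ gives
\[
p_t\leq(1-\gamma)p_{t-1}+Tn^{-2a+o(1)}p_{t-2}\leq(1-\gamma/2)p_{t-2}.
\]
Since $\#U_0\geq T-2n^{a/2}$, we conclude that $\bbP(\cE)\leq\exp(-\gamma T/5)$, uniformly in $\Delta$ and $U_0$.

There are $\exp(O(n^{a/2}\ln n))$ choices of $(\Delta,U_0)$. So, with high probability, none of the events $\cE(\Delta,U_0)$ occurs. By Lemmas \ref{lem:typical}, \ref{lem:tv} and \ref{lem:regular}, with high probability the probes are also regular and $\cG$ is typical.

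Suppose that all of this holds, and let $H$ have the same spectrum as $\cG$ and differ from it in a set $\Delta$ of at most $n^{a/2}$ pairs. The subgraphs $\bbT_h$ are disjoint, so $V(\Delta)$ meets at most $2n^{a/2}$ of them. Let $U_0$ index the others. The first three conditions of $\cE(\Delta,U_0)$ hold, and hence the fourth fails. This is the conclusion of Theorem \ref{thm:main} for the graph $G$. Lemma \ref{lem:tv} transfers it to $G(n,\lambda/n)$. \qed

\end{document}
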